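\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Rd}{\mathcal R}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathbf e}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{In High Dimension, the Two-Dimensional Log-density Ridge\\
Passes Near Any Prescribed Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much can be learned about a generated sample from its alignment with the
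log-density ridge of the training data. Take $n$ standard Gaussian training points in $\R^d$,
where $n$ may be a fixed polynomial in $d$, and fix any point $z$ of norm $\Theta(\sqrt d)$.
We prove that at small noise the squared distance from $z$ to the $k$-dimensional ridge lies
between $cd/\log n$ and $Cd\log\log n/\log n$, for every $2\le k\le d/10$. For $k=1$ it is
$(1-o(1))|z|^2$ or more. Thus a ridge surface already approximates an arbitrary target with
vanishing relative error, and it does so at points with a Hessian eigengap of the natural order.
The upper bound extends to every well-separated dataset once it is augmented with a small amount
of Gaussian noise. Consequently no improvement of the known alignment bounds, even to zero
distance, can by itself locate the generated samples. The proof finds ridge points next to rare
vertices of the Voronoi diagram and shows by a second moment argument that such vertices occur
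near most directions.
\end{abstract}

\section{Introduction}

A diffusion model that minimized its training loss exactly would return its training data, so new
samples come from the errors of the learned denoiser. \citet{HQT} proposed to describe these
samples through the $k$-dimensional log-density ridge of the noised training set. Their alignment
bound (Theorem~3.2 there) controls the mean squared distance to the ridge at the stopping time
$\delta$ by $O(d\delta^{c_0})$, with $c_0<1$, plus a term measuring normal error. Their MNIST
experiment tracks this distance for $k=3,5,8,12$. The description is attractive because a set of
low dimension appears to leave a sample very few places to be. We ask whether this is so:
\begin{center}
\emph{If a sample is known to lie on the ridge, how much is known about its position?}
\end{center}

In planar examples the ridge resembles a collection of edges between nearby training points, and
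later work builds on this picture \citep{Xu}. One would then expect a two-dimensional ridge to
resemble a collection of triangles. For Gaussian data in high dimension, all planes through three
training points are nearly orthogonal to any fixed vector. Alignment with such a set would be a
very strong constraint.

We show that this expectation is right for curves and wrong from dimension two on. Choose an image
$z$, and then train on polynomially many images of white noise. With high probability the
two-dimensional ridge contains a copy of $z$ with relative error $o(1)$, although no training
point has appreciable correlation with $z$. We determine the squared error up to a factor
$\log\log n$.

Earlier analyses of ridges of kernel density estimators keep the ambient dimension fixed
\citep{GPVW,QY}. It is recognized there that an empirical ridge can contain points far from the
data. To our knowledge, its extent in high dimension had not been determined.
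Appendix~\ref{app:related} compares these works with ours and credits the methods we borrow. From
\citet{HQT} we use only definitions.

The paper proceeds in three steps. We
\begin{itemize}
\item[(1)] bound the distance from a fixed point to the ridge from both sides, and find a jump
between $k=1$ and $k=2$ (Sections~\ref{sec:upper}--\ref{sec:lower});
\item[(2)] identify the responsible ridge points, which involve $d+1$ training points at once
(Section~\ref{sec:mech});
\item[(3)] deduce limits on what an alignment bound can certify (Section~\ref{sec:conseq}).
\end{itemize}

\section{Preliminaries}

\noindent\textbf{Diffusion Model and Ridge.}
Let $a_t=e^{-t}$ and $h_t=1-e^{-2t}$. Training points $y_1,\dots,y_n\in\R^d$ give the noised
density $p_t=\frac1n\sum_i\mathcal N(a_ty_i,h_tI)$. A denoiser $m_A$ generates $Y_{T-\delta}$,
where
\begin{equation}\label{eq:sampler}
\dd Y_t=\Big(Y_t+\frac{2(m_A(T-t,Y_t)-Y_t)}{h_{T-t}}\Big)\dd t+\sqrt2\,\dd B_t,
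\qquad Y_0\sim\mathcal N(0,I).
\end{equation}
Fix $c_0\in[\frac12,1)$, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of
$\nabla^2\log p_t$. Following \citet[Definition~3.1]{HQT}, the ridge $\Rd_{k,t}$ is the set of
points at which $\nabla\log p_t$ lies in the span of the top $k$ eigenvectors and
$\lambda_{k+1}\le-c_0/h_t$. If $\lambda_k=\lambda_{k+1}$ we allow any choice of eigenvectors, so
that $\Rd_{k,t}\subset\Rd_{k+1,t}$. Our construction for $k=2$ has a strict gap.

\medskip\noindent\textbf{Posterior Form of the Ridge.}
Put $\sigma^2=h_t/a_t^2$ and $\ell_x(y)=\ip xy-|y|^2/2$. We call $\ell_x(y)$ the \emph{level} of
$y$; points closer to $x$ have higher level. Let $m(x)$ and $\Sigma(x)$ be the mean and covariance
of the data under the probability weights $w_i\propto\exp(\ell_x(y_i)/\sigma^2)$. Then
\[
(\nabla\log p_t)(a_tx)=\frac{a_t}{h_t}\,(m(x)-x),\qquad
(\nabla^2\log p_t)(a_tx)=\frac1{h_t}\Big(\frac{\Sigma(x)}{\sigma^2}-I\Big).
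\]
Writing $\mu_1\ge\mu_2\ge\cdots$ for the eigenvalues of a symmetric matrix, we have
$a_tx\in\Rd_{k,t}$ exactly when
\begin{equation}\label{eq:ridge}
x-m(x)\text{ lies in a top-$k$ eigenspace of }\Sigma(x),\qquad
\mu_{k+1}(\Sigma(x))\le(1-c_0)\sigma^2 .
\end{equation}

\noindent\textbf{Data and Conventions.}
Fix $B\ge1$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only
on $B$ and $c_0$. The constant $C_0\ge3$ is chosen last and is sufficiently large. We always take
$d$ large, and write $\hat x=x/|x|$.

\begin{assumption}\label{ass}
The $y_i$ are independent $\mathcal N(0,I_d)$ vectors, and $d^{C_0}\le n\le\exp(d^{1/4})$. The
target $z$ is deterministic, with $\sqrt d/B\le|z|\le B\sqrt d$.
\end{assumption}

``With high probability'' (w.h.p.) means with probability tending to one as $d\to\infty$,
uniformly in $n$ and $z$. By Gaussian and chi-square tail bounds, w.h.p.
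\begin{equation}\label{eq:typical}
|\ip{y_i}{y_j}-d\mathbf 1_{i=j}|\le C\sqrt{d\log n},\qquad
|\ip{y_i}{\hat z}|\le C\sqrt{\log n}\qquad\text{for all }i,j.
\end{equation}

\section{Geometric Properties of the Ridge in High Dimension}

\subsection{Ridge Surfaces Approach the Target}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, w.h.p.\ the following holds for all $0<t\le d^{-C_0}$. There is
$x\in\Rd_{2,t}$ with
\[
|x-z|^2\le Cd\,\frac{\log\log n}{\log n},\qquad
\lambda_2(x)-\lambda_3(x)\ge\frac{1-c_0}{2h_t}.
\]
\end{theorem}

By \eqref{eq:typical}, every training point has squared distance $(1+o(1))(d+|z|^2)$ from $z$. The
ridge therefore comes much closer than the data. The eigengap has the same order $1/h_t$ as the
curvature threshold, so the effect does not come from nearly equal eigenvalues.

\subsection{Lower Bounds on the Distance}\label{sec:lower}

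\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass}, w.h.p.\ $\dist(z,\Rd_{k,t})^2\ge cd/\log n$ for all $1\le k\le d/10$
and $0<t\le1$.
\end{theorem}

At small noise the squared distance is thus $d/(\log n)^{1+o(1)}$ throughout $2\le k\le d/10$.
Raising the ridge dimension from $2$ to $d/10$ gains at most a factor $O(\log\log n)$. Lowering it
to $1$ changes the answer entirely.

\begin{theorem}\label{thm:curve}
Under Assumption~\ref{ass}, w.h.p.\ $\dist(z,\Rd_{1,t})\ge|z|-C\sqrt{\log n}$ for all
$0<t\le1/5$.
\end{theorem}

To leading order, the ridge curve approximates $z$ no better than the zero vector does. Both lower
bounds are proved in Appendix~\ref{app:lower}.

\subsection{The Mechanism: Two-layer Voronoi Vertices}\label{sec:mech}

Near a Voronoi vertex, tiny displacements of $x$ produce arbitrary weights on the $d+1$ nearest
training points. We give one of them almost all the weight, which creates one large eigenvalue of
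$\Sigma$. If the others lie in two well-separated parallel layers, the direction across the layers
gives a second. The remaining $d$ weights are then tuned to solve \eqref{eq:ridge} exactly. They
can be taken positive when the barycentric coordinates of the vertex are positive on one layer and
negative on the other. Set $G=1000B$.

\begin{definition}\label{def:vertex}
A point $x$ is a \emph{two-layer vertex} of a dataset if there are data points, relabelled
$y_0,\dots,y_d$, a point $o$, a unit vector $\ee$ and a number
$\rho\in[\sqrt d/(2B),2B\sqrt d]$ such that
\[
x=o+\rho\ee,\qquad y_j=o+g_j\ee+\xi_j,\qquad \xi_j\perp\ee,
\]
and the following hold.
\begin{itemize}
\item[(V1)] $\ell_x(y_0)=\dots=\ell_x(y_d)\ge\ell_x(y)+1$ for every other data point $y$.
\item[(V2)] $(-1)^jg_j\in[G,G+1]$ and $|\ip{\xi_i}{\xi_j}-d\mathbf 1_{i=j}|\le d^{3/4}$ for all
$i,j$.
\item[(V3)] The matrices $X=[\xi_0,\dots,\xi_d]$ and $V=[y_1-y_0,\dots,y_d-y_0]$ satisfy
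$\|X\|\le4\sqrt d$ and $\|V^{-1}\|\le d^2$. The barycentric coordinates $b_j$ of $x$ satisfy
$\frac{\rho}{10dG}\le(-1)^jb_j\le\frac{5\rho}{dG}$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:det}
Let $x$ be a two-layer vertex of a dataset with at most $e^{\sqrt d}$ points and diameter at most
$d$. For every $0<\sigma\le d^{-C}$ there is $x'$ with $|x'-x|\le1$ such that $x'-m(x')$ lies in
the top-$2$ eigenspace of $\Sigma(x')$, and
\[
\mu_2(\Sigma(x'))>(1-c_0)\sigma^2,\qquad \mu_3(\Sigma(x'))\le(1-c_0)\sigma^2/4 .
\]
\end{proposition}

\begin{proposition}\label{prop:prob}
Under Assumption~\ref{ass}, w.h.p.\ there is a two-layer vertex $x$ with
$|x-z|^2\le Cd\log\log n/\log n$.
\end{proposition}

These are proved in Appendices~\ref{app:det} and~\ref{app:prob}. Theorem~\ref{thm:upper} follows
by taking the point $a_tx'$ and using \eqref{eq:ridge} and the Hessian formula.

The rate has a simple explanation. Within distance $\epsilon\sqrt d$ of $z$ one expects
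$(\epsilon\sqrt{\log n})^de^{O(d)}$ Voronoi vertices. The conditions of
Definition~\ref{def:vertex} cost only a factor $e^{-O(d)}$, which a constant factor in $\epsilon$
repays. Most of the work is to show that the suitable vertices are spread out.

\section{From Ridge Geometry to Limits on Alignment}\label{sec:conseq}

Theorem~\ref{thm:upper} is uniform in $z$, so it applies to a random target independent of the
data. A generator that ignores the training set, and has outputs of norm $\Theta(\sqrt d)$, thus
has normalized squared ridge distance tending to zero in probability. A small adjustment of the
output gives much more accurate alignment.

\begin{corollary}[Alignment does not locate samples]\label{cor:sampler}
Under Assumption~\ref{ass}, let $0<\delta\le d^{-C_0}$ and $T\ge1$. W.h.p.\ there is $x_*$ such
that the sampler \eqref{eq:sampler} with $m_A(t,\cdot)\equiv a_tx_*$ satisfies, for all
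$2\le k<d$,
\[
\E\dist(Y_{T-\delta},\Rd_{k,\delta})^2\le Cd\delta,\qquad
\E|Y_{T-\delta}-z|^2\le Cd\,\frac{\log\log n}{\log n}.
\]
The expectations are over the sampler.
\end{corollary}

The first bound is smaller than the training-independent term $d\delta^{c_0}$ of \citet{HQT}. Yet
the sampler reproduces one target chosen before the data were drawn. If $|z|=2\sqrt d$, for
example, its output is at distance $(1-o(1))\sqrt d$ from the thin shell that carries the
population.

The phenomenon also occurs for structured data after Gaussian augmentation of arbitrarily small
fixed amplitude.

\begin{corollary}[Any well-separated dataset]\label{cor:any}
Fix $\varepsilon\in(0,1]$, and let all constants depend also on $\varepsilon$. Let $n$ be as in
Assumption~\ref{ass}. Let $z,o_1,\dots,o_L$, with $1\le L\le n$, be any points of norm at most
$B\sqrt d$ and pairwise distance at least $\sqrt d/B$. Then Theorem~\ref{thm:upper} holds for the
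training set $\{o_l+\varepsilon y_{l,i}:l\le L,\ i\le n\}$, where the $y_{l,i}$ are independent
$\mathcal N(0,I_d)$ vectors.
\end{corollary}

Here the ridge reaches targets far from every cluster. Both corollaries are proved in
Appendix~\ref{app:cor}.

\section{Conclusions and Limitations}

Low dimension does not make the log-density ridge a small set. For Gaussian data, the ridge curve
fails to approach a fresh sample. A ridge of higher dimension approaches it, but also approaches
any other prescribed point of comparable norm. A description of generated samples must therefore
say which part of the ridge they reach. Sharper normal estimates cannot supply this information.

We do not claim that trained networks visit the points constructed here. In particular, the
denoiser in Corollary~\ref{cor:sampler} is not obtained by training. Our bounds differ by a factor
$\log\log n$, and the upper bound requires polynomially small noise and Gaussian randomness in the
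data. The constants are large, so the theorems make no numerical prediction for the
$32$-dimensional experiment of \citet{HQT}.

\appendix

\section{Related Work}\label{app:related}

\noindent\textbf{Ridges and diffusion models.}
The closest work is \citet{HQT}. Building on it, \citet{Xu} approximate the small-noise Jacobian
by the contribution of the two nearest training points, whose ridge is the line joining them.
Theorem~\ref{thm:upper} shows that the analogous approximation by planes misses parts of the ridge
at distance $\Theta(\sqrt d)$. Indeed, by \eqref{eq:typical} every plane through three training
points is at distance at least $|z|-O(\sqrt{\log n})$ from $z$.

\medskip\noindent\textbf{Ridges in statistics.}
\citet{GPVW}, \citet{MN} and \citet{QY} recover a manifold from the nearby part of a ridge. The
last paper removes distant ridge points by a density cutoff. In our regime, a cutoff at
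$\exp(-o(d/h_t))$ times the maximal density removes all points at distance $\Omega(\sqrt d)$ from
the data, including the midpoints of Gaussian training pairs. \citet{Q} introduces a different,
dynamically stable ridge, which we do not address. For modes, \citet{EFR} show that an isotropic
mixture in high dimension can have more modes than components.

\medskip\noindent\textbf{Random polytopes and methods.}
\citet{BLR} prove that a Gaussian polytope has $((4\pi+o(1))\log(n/d))^{(d-1)/2}$ facets in
expectation as $n/d\to\infty$. Our first moment is a count of the same kind, based on a
Blaschke--Petkantschin change of variables \citep{SW}. Amplifying a weak second moment bound by
concentration is an idea of \citet{Fr}. The upper bound in Lemma~\ref{lem:weight} is a sample
compression argument in the manner of \citet{LW}.

\medskip\noindent\textbf{Standard results used.}
\begin{itemize}
\item[(T1)] If $F$ is continuous on a box in $\R^d$, and each $F_j$ has opposite signs on the two
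faces orthogonal to the $j$th axis, then $F$ has a zero \citep{Ku}.
\item[(T2)] If a subset of $S^{d-1}$ has normalized measure at least $e^{-u}$, with $u\ge1$, then
its $C\sqrt{u/d}$-neighborhood has measure at least $1-e^{-u}$ \citep{Le}.
\item[(T3)] An $N\times m$ standard Gaussian matrix $\Gamma$, with $2\le m\le N$, satisfies
\citep{DS,CD}
\[
\Pp(\|\Gamma\|>\sqrt N+\sqrt m+u)\le e^{-u^2/2},\qquad
\Pp(s_{\min}(\Gamma)\le u)\le\Big(\frac{eu\sqrt N}{N-m+1}\Big)^{N-m+1}.
\]
\end{itemize}

\section{From Two-layer Vertices to Ridge Points}\label{app:det}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Translate so that $o=0$. Put $v_j=y_j-y_0$ and $q=x-y_0=\sum_{j=1}^db_jv_j$. Let
$\omega=(\omega_1,\dots,\omega_d)$ range over the box
\[
\frac{|b_j|}{2\rho G}\le\omega_j\le\frac{2|b_j|}{\rho G}.
\]
By (V3), $\omega_j\asymp1/d$ and $\omega_i/\omega_j\le200$. All estimates below are uniform in
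$\omega$.

\emph{Step 1: the equation at zero noise.}
Let $M=\sum_j\omega_jv_jv_j^\top$. Restricting its quadratic form to $\{\ee,y_0\}^\perp$ gives
\begin{equation}\label{eq:mu3}
\mu_3(M)\le\|X\|^2\max_j\omega_j\le160/G^2 .
\end{equation}
By (V1) and (V2), $\ip q{v_j}=|v_j|^2/2=(1+o(1))d$. Hence $Mq=S(\bar y-y_0)$, where
$S=\sum_j\omega_j\ip q{v_j}\asymp d$ and $\bar y$ is a convex combination of $y_1,\dots,y_d$ with
coefficients at most $201/d$. The component of $\bar y$ along $\ee$ is at most $G+1$ in size, and
its orthogonal component has norm at most $4\sqrt{201}<57$. Thus
$|\ip{\bar y}{y_j}|\le60\sqrt d$ for $0\le j\le d$. Define
\[
\gamma=\frac{|y_0|^2-\rho g_0}{|y_0|^2-\ip{\bar y}{y_0}}=1+O(d^{-1/2}),\qquad
\zeta=\frac\gamma S>0,\qquad
u=q-\zeta Mq=\rho\ee-(1-\gamma)y_0-\gamma\bar y .
\]
The choice of $\gamma$ makes $\ip u{y_0}=0$. Therefore
$|\ip u{v_j}-\rho g_j|\le62\sqrt d\le124B\rho$, and so
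$(-1)^j\ip u{v_j}\in[\frac34\rho G,\frac54\rho G]$. Consider
\[
F(\omega)=V^{-1}(Mu-q)=\big(\omega_j\ip u{v_j}-b_j\big)_{j=1}^d .
\]
On the lower $j$th face of the box, $(-1)^jF_j\le-\frac38|b_j|$. On the upper one,
$(-1)^jF_j\ge\frac12|b_j|$. Both margins are at least $c/\sqrt d$.

\emph{Step 2: positive noise.}
Let $\vartheta=(1-c_0)\sigma^2$. Define $x'=x'(\omega)$ by the $d$ linear equations
\[
\ip{x'-x}{v_j}=\sigma^2\log(\vartheta\omega_j).
\]
By (V3), $|x'-x|\le d^C\sigma$. At $x'$ the weights satisfy $w_j/w_0=\vartheta\omega_j$ exactly.
If $\sigma$ is at most a sufficiently high power of $1/d$, every other data point still has level
at least $\frac12$ below that of $y_0$. Their total weight is then at most
$e^{\sqrt d-1/(2\sigma^2)}\le\sigma^4$. Put $q'=x'-m(x')$ and $M'=\Sigma(x')/\vartheta$. From
\[
\Sigma=\sum_iw_i(y_i-y_0)(y_i-y_0)^\top-(m-y_0)(m-y_0)^\top
\]
we obtain $|q'-q|+\|M'-M\|\le d^C\sigma$. The continuous map
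\[
F'(\omega)=V^{-1}\big(M'(q'-\zeta M'q')-q'\big)
\]
therefore differs from $F$ by at most $d^C\sigma$. After increasing the power of $1/d$ that bounds
$\sigma$, it has the same signs on the faces. By (T1) it vanishes at some $\omega$, which we now
fix.

\emph{Step 3: the eigenvalues.}
We have $(\zeta M'^2-M'+I)q'=0$. So $q'$ is a sum of eigenvectors of $M'$ whose eigenvalues
satisfy $\mu=1+\zeta\mu^2>1$. By \eqref{eq:mu3}, $\mu_3(M')\le1/4$. Hence $q'$ lies in the
top-$2$ eigenspace.

Finally, the cosine of the angle between $\ee$ and $q$ is at least $c$, while that between $\ee$
and $Mq=S(\bar y-y_0)$ is $O(d^{-1/2})$. The same holds for $q'$ and $M'q'$, so $q'$ is not an
eigenvector. Two distinct eigenvalues above $1$ therefore occur, and $\mu_2(M')>1$.
\end{proof}

\section{Existence of Two-layer Vertices}\label{app:prob}

\subsection{The Distribution of Levels}

Let $\sqrt d/(2B)\le r\le3B\sqrt d$. For $y\sim P=\mathcal N(0,I)$ and $|x|=r$,
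\[
\Lambda_r(s):=\log\E e^{s\ell_x(y)}=-\frac d2\log(1+s)+\frac{s^2r^2}{2(1+s)} .
\]
On $[0,1]$ we have $\Lambda_r''\asymp d$, and hence $s\Lambda_r'(s)-\Lambda_r(s)\asymp s^2d$. So
we may fix $s=s(r)$ and $\theta_r=\Lambda_r'(s)$ with
\[
ne^{\Lambda_r(s)-s\theta_r}=d^{3/2}s,\qquad \tau:=s\sqrt d\asymp\sqrt{\log n}.
\]
For any $x$, let $o_x=sx/(1+s)$ and $Q_x=\mathcal N(o_x,I/(1+s))$. Exponential tilting gives
\begin{equation}\label{eq:tilt}
n\,\dd P=d^{3/2}s\,
\exp\Big(\frac{s^2(|x|^2-r^2)}{2(1+s)}-s(\ell_x-\theta_r)\Big)\dd Q_x .
\end{equation}
Write $y=o_x+g\hat x+\xi$ with $\xi\perp x$. The two \emph{layers} at $x$ are
$\{\pm g\in[G,G+1]\}$. Let $f_x$ be the density of $\ell_x(y)$ under $P$, and $f_x^\pm$ the
contributions of the layers to it. Let $f_{x,x'}$ be the joint density of
$(\ell_x(y),\ell_{x'}(y))$. Put
\[
\Omega=\{(x,\theta):r\le|x|\le r+1,\ \theta_r\le\theta\le\theta_r+1\}.
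\]

\begin{lemma}\label{lem:levels}
Let $(x,\theta),(x',\theta')\in\Omega$ and $\varrho=s|x-x'|>0$.
\begin{itemize}
\item[(1)] $nf_x(\theta_r+v)\le Cds\,e^{-sv}$ for all $v\in\R$.
\item[(2)] $nf_x^\pm(\theta_r+v)\ge cds\,e^{-sv}$ for $|v|\le\sqrt d$. A point of a layer with
such a level has $|\xi|^2=(1+o(1))d$ and $|y|\le2\sqrt d$.
\item[(3)] $nP(\ell_x>\theta-1,\ \ell_{x'}>\theta'-1)\le Cde^{-\varrho^2/16}$ and
$nf_{x,x'}(\theta,\theta')\le Cds^2e^{-\varrho^2/16}/\varrho$.
\end{itemize}
\end{lemma}

\begin{proof}
Under $Q_x$, condition on the projection of $y$ to a linear $2$-plane containing $x$. Then
$\ell_x$ is a constant minus $\chi^2_{d-2}/(2+2s)$, so its conditional density is at most
$C/\sqrt d$. Since $s^2(|x|^2-r^2)=o(1)$ on $\Omega$, \eqref{eq:tilt} gives (1).

For (2), expand
\[
\ell_x(y)=\Lambda_{|x|}'(s)+\frac{|x|g}{1+s}-\frac{g^2}2
-\frac12\Big(|\xi|^2-\frac d{1+s}\Big),\qquad \Lambda_{|x|}'(s)=\theta_r+O(\tau).
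\]
Each layer has $Q_x$-probability at least $c$. On a layer, the prescribed level forces
$(1+s)|\xi|^2=d+O(\sqrt d)$, and there the $\chi^2_{d-1}$ density is at least $c/\sqrt d$. Apply
\eqref{eq:tilt}.

For (3), let $\bar x=(x+x')/2$. Then $\ell_{\bar x}=(\ell_x+\ell_{x'})/2$ and
$|\bar x|^2\le(r+1)^2-|x-x'|^2/4$. So \eqref{eq:tilt} at $\bar x$ gives the bound (1) for
$f_{\bar x}$ with an extra factor $e^{-\varrho^2/16}$. Integrating over $v>-1$ proves the first
claim. The change of variables from $(\ell_x,\ell_{x'})$ to $(\ell_{\bar x},\ip{x-x'}y)$ has
absolute Jacobian one. Under $Q_{\bar x}$ the second variable has density at most
$C/|x-x'|=Cs/\varrho$. Given it, the first has density at most $C/\sqrt d$. This proves the second
claim.
\end{proof}

\subsection{A Weight on Simplices}

Put $K=d+1$. For a $(d-1)\times K$ matrix $\Gamma$ with columns $\Gamma_0,\dots,\Gamma_d$,
consider two events.
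\begin{itemize}
\item[$\mathcal E$:] The kernel contains vectors $\alpha,\alpha'$ such that
$(-1)^j(\alpha_j,\alpha_j')$ lies in $D_+=[3,4]\times[1,2]$ for even $j$, and in
$D_-=[1,2]\times[3,4]$ for odd $j$.
\item[$\mathcal F$:] All $d-1$ singular values lie in $[1/d,3\sqrt d]$, we have
$\det(\Gamma\Gamma^\top)\ge(d-1)!/d$, and $|\Gamma_j|/\sqrt d\in[0.99,1.01]$ for all $j$.
\end{itemize}

Let $(x,\theta)\in\Omega$, and let $y_j=o_x+g_j\hat x+\xi_j$, for $0\le j\le d$, all have level
$\ell_x(y_j)=\theta$. We define a weight $W=W_x(y_0,\dots,y_d)\in[0,1]$. It is zero unless
$(-1)^jg_j\in[G,G+1]$ for all $j$. In that case, draw independent $\chi_{d-1}$ variables $R_j$,
set $\Gamma_j=R_j\xi_j/|\xi_j|\in x^\perp$, and let $W$ be the probability of
$\mathcal E\cap\mathcal F$ over the $R_j$. When the directions of the $\xi_j$ are independent and
uniform, $\Gamma$ is standard Gaussian.

\begin{lemma}\label{lem:weight}
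For a standard Gaussian $\Gamma$, we have $\overline W:=\Pp(\mathcal E\cap\mathcal F)\ge c^d$. If
any $j$ columns are replaced by arbitrary fixed vectors, the probability of
$\mathcal E\cap\mathcal F$ is at most $d^CC^j\,\overline W$.
\end{lemma}

\begin{proof}
For a standard Gaussian row vector $Z\in\R^2$, set
\[
q=\sup_{M\in\R^{2\times2}}\Pp(ZM\in D_+)\,\Pp(ZM\in D_-)\in(0,1].
\]
The kernel of $\Gamma$ is a uniform $2$-plane, so it has the law of the column space of a
$K\times2$ Gaussian matrix with rows $Z_i$. In this representation, $\mathcal E$ says that some
$M$ puts every $(-1)^iZ_iM$ in its prescribed rectangle. Fixing $M$ and optimizing gives
$\Pp(\mathcal E)\ge q^{\lceil K/2\rceil}$.

We next show $\Pp(\mathcal F\mid\mathcal E)\to1$. The singular values are independent of the
kernel. They have the required range w.h.p.\ by (T3). The determinant is a product of independent
$\chi^2_3,\dots,\chi^2_{d+1}$ variables, so its inverse has mean $1/(d-1)!$, and Markov's
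inequality applies.

For the columns, let $\Pi$ project onto $(\ker\Gamma)^\perp$. By rotation invariance within this
space, each ratio $|\Gamma_i|/\sqrt{\Pi_{ii}}$ is independent of the kernel. It lies in
$[0.995,1.005]\sqrt d$ except with probability $e^{-cd}$. On $\mathcal E$, the matrix
$[\alpha,\alpha']$ has bounded rows, and consecutive rows have determinant at least $5$ in
absolute value. Its least singular value is thus at least $c\sqrt d$, which gives
$\Pi_{ii}\ge1-C/d$. A union bound over $i$ completes the claim. Hence
$\overline W\ge\frac12q^{\lceil K/2\rceil}$.

Now fix $j$ columns. It suffices to bound the probability by
$(4K)^4q^{\lfloor K/2\rfloor-j-4}$, and we may assume that the exponent is positive. Condition on
full rank, which $\mathcal F$ requires. The projection of the kernel to the $K-j$ free coordinates
has dimension at most two and a rotation-invariant law. Adding independent uniform directions if
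needed, we enlarge it to a uniform $2$-plane.

It remains to bound the probability that some $M$ satisfies the constraints of $K-j$ Gaussian
rows. The feasible $M$ form an almost surely bounded polytope in $\R^4$, given by at most $4K$
inequalities. If it is nonempty, it has a vertex determined by four of them. Choose these four and
condition on their rows, which fixes $M$. The other rows are independent and include at least
$\lfloor K/2\rfloor-j-4$ disjoint pairs of opposite parity. Each pair meets its constraints with
probability at most $q$. A union bound over the four inequalities finishes the proof.
\end{proof}

\begin{lemma}\label{lem:simplex}
If $W>0$, then (V3) holds with $o=o_x$, $\ee=\hat x$ and $\rho=|x|/(1+s)$. Moreover,
$J:=|\det[(1,y_j)]_{j=0}^d|\ge(c\sqrt d)^d$.
\end{lemma}

\begin{proof}
Choose radii for which $\mathcal E\cap\mathcal F$ holds. By Lemma~\ref{lem:levels}(2),
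$\xi_j=\kappa_j\Gamma_j$ with $\kappa_j\in[0.98,1.02]$. So the $d-1$ nonzero singular values of
$X$ lie in $[1/(2d),4\sqrt d]$ and have product at least $(c\sqrt d)^d$. The kernel of $X$ is
spanned by $\bar\alpha=(\alpha_j/\kappa_j)$ and $\bar\alpha'=(\alpha_j'/\kappa_j)$. The matrix
\[
H=\begin{pmatrix}\sum\bar\alpha_j&\sum\bar\alpha_j'\\
\sum\bar\alpha_jg_j&\sum\bar\alpha_j'g_j\end{pmatrix}
\]
has entries $O(K)$, with $H_{11}\ge0.4K$, $H_{12}\le-0.4K$ and $H_{21},H_{22}\ge0.9KG$. Thus
$\det H\ge cK^2$ and $s_{\min}(H)\ge cK$. Since $\rho\to\infty$, both entries of
$(u,u')^\top=H^{-1}(1,\rho)^\top$ are positive.

The vector $b=u\bar\alpha+u'\bar\alpha'$ satisfies $\sum b_j=1$, $\sum b_jg_j=\rho$ and $Xb=0$. It
therefore gives barycentric coordinates for $x$. Its entries have signs $(-1)^j$, their sizes
differ by a factor at most $4.2$, and $\sum|b_j||g_j|=\rho$. The bounds on $b_j$ follow.

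Let $\mathsf T$ have columns $(1,g_j,\xi_j)$, so that $|\det\mathsf T|=J$. With respect to
$\ker X\oplus(\ker X)^\perp$ it is block triangular. One diagonal block is $X$ restricted to
$(\ker X)^\perp$. The other has least singular value at least
$s_{\min}(H)/\|[\bar\alpha,\bar\alpha']\|\ge1$. The off-diagonal block has norm $O(\sqrt d)$. This
gives the bound on $J$, and $\|\mathsf T^{-1}\|\le Cd^{3/2}\le d^2$. Finally, for $v\in\R^d$ we
have $|Vv|=|\mathsf T(-\sum_jv_j,v)|\ge|v|/d^2$.
\end{proof}

\subsection{The Second Moment}

Take $r=|z|$. An ordered tuple $I$ of $K$ distinct indices almost surely determines a unique
$(x_I,\theta_I)$ with $\ell_{x_I}(y_i)=\theta_I$ for all $i\in I$. Write $W_I$ and $J_I$ for its
weight and determinant. Call $I$ \emph{empty} if all other data points have level at most
$\theta_I-1$. For $(x,\theta)\in\Omega$, put $p=P(\ell_x>\theta-1)\le Cd/n$ and
\[
N(x,\theta)=(n)_K\,f_x^+(\theta)^{\lceil K/2\rceil}f_x^-(\theta)^{\lfloor K/2\rfloor}\,
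\overline W\,(1-p)^{n-K},
\]
where $(n)_K=n!/(n-K)!$. Lemmas~\ref{lem:levels} and~\ref{lem:weight} give $N\ge(cds)^K$. Define a
random measure on $\Omega$ by
\[
\Xi(A)=\sum_{I\text{ empty},\ (x_I,\theta_I)\in A}\frac{W_I}{J_I\,N(x_I,\theta_I)} .
\]
On the event \eqref{eq:typical}, every atom of $\Xi$ gives a two-layer vertex. Indeed, emptiness
is (V1), Lemma~\ref{lem:simplex} gives (V3), and
$\ip{\xi_i}{\xi_j}=\ip{y_i}{y_j}+O(\tau^2)$ completes (V2).

\begin{lemma}\label{lem:second}
Let $A\subset\Omega$ have volume $|A|$, let $1\le\varrho_0\le\tau$, and put
$\kappa=Cde^{-\varrho_0^2/16}$. Then $\E\,\Xi(A)=|A|$ and
\[
\E\,\Xi(A)^2\le|A|^2e^{Cd^2/n+\kappa}\big(1+d^C(e^\kappa-1)\big)
+|A|\,(C\varrho_0/\tau)^d .
\]
\end{lemma}

\begin{proof}
Let $\nu_{x,\theta}$ be the disintegration of $P$ on the sphere $\{\ell_x=\theta\}$, with total
mass $f_x(\theta)$. The map $(x,\theta)\mapsto(\ell_x(y_i)-\theta)_{i\in I}$ has Jacobian $J_I$.
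The coarea formula thus gives, for $F\ge0$,
\begin{equation}\label{eq:coarea}
\E\frac{F(x_I,\theta_I,(y_i)_{i\in I})}{J_I}
=\int\dd x\,\dd\theta\int F\,\dd\nu_{x,\theta}^{\otimes K}.
\end{equation}
Under $\nu_{x,\theta}$ restricted to a layer, the direction of $\xi$ is uniform. The definition of
$N$ now yields $\E\,\Xi(A)=|A|$.

For the second moment, first consider tuples with the same index set. By Lemma~\ref{lem:simplex},
these pairs contribute at most
\[
|A|\,\frac{K!}{(c\sqrt d)^d(cds)^K}\le|A|\,(C/\tau)^d .
\]

Next let $I,I'$ share $j\le d$ indices. The $2K$ level equations have Jacobian $J_IJ_{I'}$ in
$(x,\theta,x',\theta')$, so the analogue of \eqref{eq:coarea} holds. In it, each shared point is
integrated against the disintegration of $P$ on both level equations, whose mass is
$f_{x,x'}(\theta,\theta')$. (Almost surely the two centers are distinct and are not collinear with
a shared point, so the equations are nondegenerate.) We compare the resulting integrand with
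$N(x,\theta)N(x',\theta')$, one factor at a time. Put $\varrho=s|x-x'|$.
\begin{itemize}
\item The number of pairs is
$(n)_K\binom Kj^2j!\,(n-K)_{K-j}\le(n)_K^2\,(2K^2/n)^j/j!$.
\item Each shared point replaces two factors $f^\pm\ge cds/n$ by at most $f_{x,x'}$. By
Lemma~\ref{lem:levels}(3), the ratio is at most $Cne^{-\varrho^2/16}/(d\varrho)$.
\item Given the shared points, the remaining points of the two tuples are independent and have
uniform directions. By Lemma~\ref{lem:weight}, the weights contribute at most
$d^CC^j\overline W^2$. For $j=0$ they contribute exactly $\overline W^2$.
\item Impose emptiness only on $n-2K$ of the points outside $I\cup I'$. Let $p'$ be the analogue
of $p$, and $p_2=P(\ell_x>\theta-1,\ell_{x'}>\theta'-1)$. Since
$1-p-p'+p_2\le(1-p)(1-p')(1+2p_2)$, the ratio is at most $\exp(2np_2+Cd^2/n)$.
\end{itemize}
A shared point in a layer also forces
$|\theta-\theta'|=|\ip{x-x'}y|\le2\sqrt d\,|x-x'|$. Hence these pairs contribute at most
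$\int_{A\times A}\mathcal Q$, where
\[
\mathcal Q=e^{Cd^2/n+Cde^{-\varrho^2/16}}
\Big[1+d^C\,\mathbf 1_{|\theta-\theta'|\le2\sqrt d|x-x'|}
\sum_{j=1}^d\frac1{j!}\Big(\frac{Cde^{-\varrho^2/16}}\varrho\Big)^j\Big].
\]
The region $\varrho\ge\varrho_0$ gives the first term of the lemma.

For $\varrho<\varrho_0$, the sum is at most $e^{Cd}(\varrho_0/\varrho)^d$. Fix $(x,\theta)$, put
$D=\varrho_0/s\le\sqrt d$, and integrate first in $\theta'$. The integral over $(x',\theta')$ is
at most
\[
e^{Cd}\int_{|v|\le D}\big(1+4\sqrt d\,|v|\,(D/|v|)^d\big)\dd v
=e^{Cd}(1+4d^{3/2}D)\operatorname{vol}\{|v|\le D\}\le(CD/\sqrt d)^d .
\]
Since $D/\sqrt d=\varrho_0/\tau$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prob}]
We apply Lemma~\ref{lem:second} at two scales.

First take $A=\Omega$. As $r\asymp\sqrt d$, we have $|\Omega|\ge c^d$. Choose
$\varrho_0=c_1\tau$, with $c_1$ so small that $(C\varrho_0/\tau)^d\le2^{-d}|\Omega|$. Then
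$\kappa\le Cdn^{-c}$. None of these constants depends on $C_0$, so for large $C_0$ we get
$\E\,\Xi(\Omega)^2\le(1+o(1))|\Omega|^2$. By Chebyshev's inequality,
$\Xi(\Omega)\ge|\Omega|/2$ w.h.p.

Next take $\varrho_0=\sqrt{32\log\tau}$, so that $\kappa=Cd/\tau^2\gg\log d$. Let
$\epsilon=C_1\varrho_0/\tau$. For $v\in S^{d-1}$ define
\[
\Omega_v=\{(x,\theta)\in\Omega:|\hat x-v|\le\epsilon\},\qquad Z(v)=\Xi(\Omega_v)/|\Omega_v| .
\]
We have $|\Omega_v|\ge(c\epsilon)^d\ge(C\varrho_0/\tau)^d$ when $C_1$ is large. Hence
$\E Z(v)^2\le e^{Cd/\tau^2}$. With $\dd v$ the normalized measure on the sphere, Markov's
inequality and the first step show that w.h.p.
\[
\int Z^2\,\dd v\le d\,e^{Cd/\tau^2},\qquad \int Z\,\dd v=\frac{\Xi(\Omega)}{|\Omega|}\ge\frac12 .
\]
By Cauchy--Schwarz, $\{Z>0\}$ then has measure at least $e^{-Cd/\tau^2}$. By (T2), its
$C/\tau$-neighborhood has measure $1-o(1)$.

The law of this neighborhood is rotation invariant. The probability that it contains $\hat z$
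therefore equals its expected measure, which is $1-o(1)$. In that case $\Xi$ has an atom with
$|\hat x-\hat z|\le C\epsilon$ and $|z|\le|x|\le|z|+1$. This gives
$|x-z|^2\le Cd\log\tau/\tau^2$, as required.
\end{proof}

\section{Analysis of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We show that a ridge point very close to $z$ would lie near the span of a small, well-conditioned
set of data points, and that no such span comes close enough. Write $y_i=g_i\hat z+\xi_i$ with
$\xi_i\perp z$.

\emph{Step 1: a good event.}
Fix an integer $r\in[\sqrt d/(2B),3B\sqrt d]$, with $s$ and $\theta_r$ as in
Appendix~\ref{app:prob}. Set
\[
L_i=s(\ell_{r\hat z}(y_i)-\theta_r)+v_0,\qquad u_i=1+\max(-L_i,0).
\]
By Lemma~\ref{lem:levels}(2), a large constant $v_0$ makes $\E\#\{i:L_i\ge0\}\ge2d$. By
Lemma~\ref{lem:levels}(1), the $L_i$ have intensity at most $Cde^{-v}$ at $v$. Chernoff bounds
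give the following with probability $1-e^{-cd}$, for a small constant $\eta\le1/10$.
\begin{itemize}
\item[(a)] At least $d$ of the $L_i$ are nonnegative, and $\sum_ie^{-2u_i}\le Cd$.
\item[(b)] Every interval of length $9\eta$ contains at most $d/10$ of those $L_i$ that are at
least $-1$.
\end{itemize}
For (b), partition $[-1,\infty)$ into boundedly many intervals of length $9\eta$ and one
half-line, each with expected count at most $d/50$.

Call an index set $S$ \emph{light} if $\sum_{i\in S}u_i\le d$. By (a), there are at most
$e^{2d}\prod_i(1+e^{-2u_i})\le e^{Cd}$ light sets. They are determined by the pairs
$(g_i,|\xi_i|)$, which are independent of the directions of the $\xi_i$. Attach fresh $\chi_{d-1}$
radii to these directions. W.h.p.\ this changes every length by a factor at most $2$. Then (T3)
and a union bound give, for all light $S$,
\begin{equation}\label{eq:rip}
\|[\xi_i]_{i\in S}\|\le C\sqrt d,\qquad
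s_{\min}([\xi_i]_{i\in S})\ge c\sqrt d\quad\text{if }|S|\le d/2 .
\end{equation}
There are $O(\sqrt d)$ values of $r$. So w.h.p.\ (a), (b) and \eqref{eq:rip} hold for all of them,
and \eqref{eq:typical} holds too. The latter implies $u_i\le C\log n$.

\emph{Step 2: few points matter.}
Suppose $a_tx\in\Rd_{k,t}$ and $|a_tx-z|\le\epsilon\sqrt{d/\log n}$, for a small constant
$\epsilon$. As $t\le1$, we can write $x=(r+\vartheta)\hat z+\Delta$, where $r$ is as above,
$\vartheta\in[0,1)$, $\Delta\perp z$ and $|\Delta|\le3\epsilon\sqrt{d/\log n}$. The normalized
levels at $x$ are
\[
L_i':=s(\ell_x(y_i)-\theta_r)+v_0=L_i+s\ip\Delta{\xi_i}+o(1).
\]
Let $U=\{i:s|\ip\Delta{\xi_i}|>\eta u_i\}$. For a light $S\subset U$, \eqref{eq:rip} gives
$\eta^2\sum_Su_i\le Cds^2|\Delta|^2\le\eta^2d/10$, if $\epsilon$ is small. Adding one more index
to such a set keeps it light. By induction, $\sum_Uu_i\le d/10$. Outside $U$ we have
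$|L_i'-L_i|\le2\eta u_i$.

Let $L_*$ be the $(k+1)$st largest $L_i'$. By (a), $L_*\ge-2\eta$. Put
$S=\{i:L_i'\ge L_*-\eta\}$. For $i\in S\setminus U$ we have $L_i\ge-3\eta-2\eta u_i$, which forces
$u_i\le2$ and $L_i\ge-1$. Apart from the $k$ highest, these indices have
$L_i\in[L_*-5\eta,L_*+4\eta]$. By (b), $|S\setminus U|\le d/5$. So $S$ is light and
$|S|\le3d/10$.

\emph{Step 3: the ridge equation.}
Let $w_*$ be the $(k+1)$st largest weight at $x$. Since $1/s\ge cd^{3/8}$ and $\sigma\le e$,
\[
\sum_{i\notin S}w_i\le nw_*e^{-\eta/(s\sigma^2)}\le w_*d^{-10}.
\]
The $k+1$ heaviest points belong to $S$, so by \eqref{eq:rip} their matrix has least singular
value at least $c\sqrt d$. Subtracting $m$ from each column is a rank-one change. Hence
$\mu_k(\Sigma)\ge cw_*d$. By \eqref{eq:ridge}, $x-m=\Sigma v$ for some $v$ with
$|v|\le C/(w_*\sqrt d)$. This means
\[
x=\sum_ib_iy_i,\qquad b_i=w_i\big(1+\ip{y_i-m}v\big).
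\]
The terms outside $S$ have total norm at most $1$. Projecting to $z^\perp$ and using
\eqref{eq:rip} gives $c\sqrt d\,|b_S|\le|\Delta|+1$, where $b_S=(b_i)_{i\in S}$. Projecting to
$\hat z$ then gives
\[
r-1\le|b_S|\sqrt d\,\max_i|g_i|\le C(|\Delta|+1)\sqrt{\log n}
\le C\epsilon\sqrt d+C\sqrt{\log n}.
\]
For small $\epsilon$, this contradicts $r\ge\sqrt d/(2B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
Assume \eqref{eq:typical}, and let $a_tx\in\Rd_{1,t}$. We may suppose $|a_tx-z|\le|z|$, so that
$|x|\le C\sqrt d$. Let $y_*$ have the largest weight $w_*$. Then
\[
\hat z^\top\Sigma\hat z\le\sum_iw_i\ip{y_i-y_*}{\hat z}^2\le C(1-w_*)\log n .
\]
We claim that $\mu_1(\Sigma)\ge(1-w_*)d/5$. If $w_*\ge\frac12$, the variance along $\hat y_*$ is
at least $w_*\sum_iw_i\ip{y_i-y_*}{\hat y_*}^2\ge(1-w_*)d/3$. If $w_*<\frac12$, then
\[
\operatorname{tr}\Sigma=\tfrac12\sum_{i\ne j}w_iw_j|y_i-y_j|^2\ge(\tfrac12-o(1))d ,
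\]
while \eqref{eq:ridge} and $t\le1/5$ give $\mu_2(\Sigma)\le1/4$. The claim follows in both cases.

A top unit eigenvector $v$ therefore satisfies
$\ip v{\hat z}^2\le\hat z^\top\Sigma\hat z/\mu_1(\Sigma)\le C\log n/d$. The vector $x-m$ is
parallel to such a $v$ and has norm $O(\sqrt d)$. Also $|\ip m{\hat z}|\le C\sqrt{\log n}$. Hence
$|\ip x{\hat z}|\le C\sqrt{\log n}$, which proves the theorem.
\end{proof}

\section{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:sampler}]
Let $a_\delta x_*$ be the point of Theorem~\ref{thm:upper} at time $\delta$. The chosen $m_A$ is
the exact denoiser for a point mass at $x_*$. Started from $\mathcal N(a_Tx_*,h_TI)$, equation
\eqref{eq:sampler} would therefore end at $\mathcal N(a_\delta x_*,h_\delta I)$. The drift is
affine with slope $1-2/h_{T-t}=-\coth(T-t)$. So under a common Brownian motion, an initial
difference is multiplied by $\sinh\delta/\sinh T\le C\delta$. Thus
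$\E|Y_{T-\delta}-a_\delta x_*|^2\le2dh_\delta+Cd\delta^2\le Cd\delta$, and both bounds follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
Put $\eta=\sqrt{\log\log n/\log n}$. Relabel so that $o_1$ is a center nearest to $z$, and set
$z'=z+A\eta(o_1-z)$ for a large constant $A$. For $l\ne1$,
\[
|z'-o_l|^2-|z'-o_1|^2=(1-A\eta)\big(|z-o_l|^2-|z-o_1|^2\big)+A\eta|o_l-o_1|^2
\ge A\eta d/B^2 .
\]
Apply Proposition~\ref{prop:prob} to the vectors $y_{1,i}$ and the target
$(z'-o_1)/\varepsilon$, with $2B/\varepsilon$ in place of $B$. In the original coordinates we
obtain a vertex $x$ with $|x-z'|\le C\eta\sqrt d$, where $C$ does not depend on $A$. W.h.p., for
all $l$ and $i$,
\[
|z'-o_l-\varepsilon y_{l,i}|^2=|z'-o_l|^2+\varepsilon^2d+O(\sqrt{d\log n}),
\]
and the error term is $o(\eta d)$. Replacing $z'$ by $x$ changes each left side by at most
$C\eta d$. For large $A$, the other clusters therefore do not violate (V1). After scaling by
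$1/\varepsilon$, the point $x$ is a two-layer vertex of the whole dataset. That dataset has at
most $n^2\le e^{\sqrt d}$ points and diameter $O(\sqrt d)$. Apply Proposition~\ref{prop:det} with
noise $\sigma/\varepsilon$ and scale back.
\end{proof}

\end{document}
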